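\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\vec}[1]{\mathbf{#1}}

\title{On the Majorization Property of Max-min Fair\\
Rate Allocation under Submodular Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}
\maketitle

\begin{abstract}
In a Gaussian multiple access channel, the sum rate of each group of
users is bounded by a nonnegative submodular function of the group. It
is known that, under any constraints of this form, the max-min fair
point lies on the dominant face and is majorized by every point on that
face. We give a short proof from the definitions. The fair rates are
capped at one level, and both assertions are read off from the union of
the bottlenecks of the capped vector. The function need not be
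monotonic, nor vanish on the empty set.
\end{abstract}

\section{Introduction}

Fairness among the users of a channel can be measured in more than one
way. Under {\em max-min fairness}, a user can gain only at the expense
of somebody whose rate is no higher. Under {\em proportional
fairness}~\cite{Kelly97}, the product of the rates is as large as
possible.

The criterion given by {\em majorization} is more demanding. It asks
that the $k$ worst served users receive the largest possible total rate,
for all $k$ at once. A convex capacity region need not contain such a
point. Shum and Sung~\cite[Theorem~10]{ShumSung06} show that if the
region is defined by a nonnegative submodular function, then the max-min
fair point is such a point, and also attains the sum capacity. Their
proof characterizes max-min fairness by bottlenecks, builds a chain of
bottlenecks with one member for each distinct rate, and treats the values
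of $k$ between two members of the chain by averaging over subsets.

The result has a long history in other fields. Extending work of Megiddo
on flows~\cite{Megiddo74}, Fujishige~\cite{Fujishige80} identifies the
lexicographically optimal base of a polymatroid with the base of minimum
norm. The majorization property is proved by Dutta and
Ray~\cite{DuttaRay89} for convex games, and by Tamir~\cite{Tamir95} for
generalized polymatroids. Babaioff and
Feige~\cite[Theorem~4.4]{BabaioffFeige19} obtain it from a water-filling
algorithm. For integer points, Frank and Murota give a proof
in~\cite{FM1}, where the fair points are characterized by exchanges and
by chains of tight sets; see~\cite{FM22} for the continuous case. They
also give a one-paragraph deduction~\cite[Section~2.3]{FM2}, which rests
on Groenevelt's optimality criterion~\cite{Groenevelt91} and on the
description of majorization by convex functions. A recent application to
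online allocation is in~\cite{BDK26}.

In this paper we prove the theorem, for every nonnegative submodular
function, using one auxiliary vector and one set of users. The proof
involves no chain of sets, algorithm or exchange criterion, and it quotes
no other result. Its ingredients are classical. Taking the union of the
tight sets is the standard proof of Edmonds' result that the maximal
vectors under a cap have equal sums~\cite{Edmonds70}. That the fair
point, when capped, has the largest sum under the cap is known from the
theory of principal partitions~\cite{Fujishige80, Fujishige09}; see
also~\cite[Section~4.7]{FM2}. Comparing partial sums through a threshold
goes back to Hardy, Littlewood and P\'olya~\cite{HLP52}. Our contribution
is the short route through them: the definition of max-min fairness is
applied to the capped vector itself, so that the structure of the fair
point never has to be determined.

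Section~\ref{sec:definitions} fixes the terminology. The theorem is proved
in Section~\ref{sec:main}, where it is also applied to proportional
fairness. The appendix recalls why the max-min fair point exists and is
unique.

\section{Fairness, Majorization and Submodularity}
\label{sec:definitions}

There are $K\geq 1$ users, indexed by $\Omega=\{1,\ldots,K\}$. We write
$\vec{r}(S)$ for $\sum_{i\in S} r_i$. A function
$g:2^\Omega\rightarrow\mathbb{R}_+$ determines the region
\[
 \mathcal{P}(g) := \{\vec{r}\in\mathbb{R}_+^K:\,
   \vec{r}(S)\leq g(S) \text{ for all } S\subseteq\Omega\}.
\]
A {\em bottleneck} of $\vec{r}\in\mathcal{P}(g)$ is a set $S$ with
$\vec{r}(S)=g(S)$. The {\em dominant face} consists of the points of
$\mathcal{P}(g)$ that have $\Omega$ as a bottleneck. We call $g$
{\em submodular} if
\[
 g(A)+g(B)\geq g(A\cup B)+g(A\cap B)
 \qquad\text{for all } A,B\subseteq\Omega.
\]
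For instance, the capacity region of the Gaussian multiple access channel
with powers $P_i$ and noise power $N$ is $\mathcal{P}(g)$ for the
submodular function $g(S)=\frac12\log(1+\vec{P}(S)/N)$~\cite{TH98}.

A point $\vec{x}\in\mathcal{P}(g)$ is {\em max-min fair} if, whenever
$\vec{y}\in\mathcal{P}(g)$ and $y_i>x_i$, there is a user $j$ with
$y_j<x_j\leq x_i$. A point is {\em proportional fair} if it maximizes
$\sum_i\log r_i$ over $\mathcal{P}(g)$. The following standard fact
allows us to speak of {\em the} max-min fair point. Its proof is in the
Appendix.

\begin{proposition}
For every $g:2^\Omega\rightarrow\mathbb{R}_+$, the region
$\mathcal{P}(g)$ has exactly one max-min fair point.
\label{prop:existence}
\end{proposition}

Let $r_{[1]}\leq\ldots\leq r_{[K]}$ be the sorted components of
$\vec{r}$, and let
\[
 L_k(\vec{r}) := r_{[1]}+\ldots+r_{[k]}
\]
be the sum of the $k$ smallest. Then $\vec{x}$ is {\em majorized} by
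$\vec{y}$ if $L_k(\vec{x})\geq L_k(\vec{y})$ for all $k$, with equality
for $k=K$.

\section{Fair Rate Allocation under Submodular Constraints}
\label{sec:main}

\subsection{Max-min Fair Rate Allocation}

The main theorem is stated below with the comparison extended to all of
$\mathcal{P}(g)$, which costs nothing in the proof.

\begin{theorem}
Let $g:2^\Omega\rightarrow\mathbb{R}_+$ be submodular, and let $\vec{x}$
be the max-min fair point in $\mathcal{P}(g)$. Then
$\vec{x}(\Omega)=g(\Omega)$, and $L_k(\vec{x})\geq L_k(\vec{y})$ for all
$\vec{y}\in\mathcal{P}(g)$ and $k=1,\ldots,K$. In particular, $\vec{x}$
lies on the dominant face and is majorized by every point on it.
\label{theorem:main}
\end{theorem}

\begin{proof}
For $t\geq 0$, define $\vec{z}\in\mathcal{P}(g)$ by $z_i=\min(x_i,t)$,
and let $T$ be the union of all bottlenecks of $\vec{z}$. If $A$ and $B$
are bottlenecks of $\vec{z}$, then so is $A\cup B$, because
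\[
 \vec{z}(A\cup B) = g(A)+g(B)-\vec{z}(A\cap B)
 \geq g(A)+g(B)-g(A\cap B) \geq g(A\cup B).
\]
Thus $T$ is a bottleneck or is empty. Either way,
$\vec{z}(T)\geq\vec{y}(T)$.

Every user $i\notin T$ has $z_i=t$. Otherwise $z_i=x_i<t$, and since $i$
is in no bottleneck, we can raise $z_i$ slightly without leaving
$\mathcal{P}(g)$. Compared with $\vec{x}$, the resulting vector gives more
to user $i$, and less only to users $j$ with $x_j>t>x_i$. This contradicts
max-min fairness.

Taking $t>\max_i x_i$, we get $\vec{z}=\vec{x}$ and $T=\Omega$, so that
$\vec{x}(\Omega)=g(\Omega)$. Taking $t=y_{[k]}$, we get
\begin{align*}
 L_k(\vec{x})+(K-k)t
 &\geq \sum_{i=1}^K \min(x_i,t) = \vec{z}(T)+(K-|T|)t \\
 &\geq \vec{y}(T)+(K-|T|)t \\
 &\geq \sum_{i=1}^K \min(y_i,t) = L_k(\vec{y})+(K-k)t,
\end{align*}
where the first and last inequalities bound each minimum by one of its two
arguments. Hence $L_k(\vec{x})\geq L_k(\vec{y})$.
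\end{proof}

{\em Remark:} The cap is chosen from the competing vector $\vec{y}$, not
from the fair point. This is why equal rates in $\vec{x}$ need no separate
treatment. Since neither monotonicity nor $g(\emptyset)=0$ is used, the
proof also covers the translated functions $g(S)-\vec{d}(S)$, with
$\vec{d}\in\mathcal{P}(g)$, that arise in Nash
bargaining~\cite{ShumSung06}.

\paragraph{Example} We take the three-user function
from~\cite[Example~1]{ShumSung06}, with $g(\emptyset)=0$:
\begin{gather*}
 g(\{1\})=1, \quad g(\{2\})=2, \quad g(\{3\})=g(\{1,2\})=g(\{2,3\})=3,\\
 g(\{1,3\})=g(\Omega)=4.
\end{gather*}
The max-min fair point is $\vec{x}=(1,3/2,3/2)$. Here
$L_2(\vec{x})=5/2$ is smaller than $g(S)$ for every pair $S$, so the case
$k=2$ does not follow from the constraint on any one pair. For
$\vec{y}=(1,5/4,7/4)$, the proof takes $t=5/4$, $\vec{z}=(1,5/4,5/4)$ and
$T=\{1\}$, and gives
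\[
 L_2(\vec{x})+t \geq g(\{1\})+2t \geq L_2(\vec{y})+t.
\]

\subsection{Proportional Fair Rate Allocation}

As in~\cite{ShumSung06}, the theorem identifies the two fair points. We
assume that all users can have positive rates, for otherwise
$\sum_i\log r_i$ is $-\infty$ on the whole region.

\begin{corollary}
If $g:2^\Omega\rightarrow\mathbb{R}_+$ is submodular and $\mathcal{P}(g)$
contains a vector with positive components, then the max-min fair point
$\vec{x}$ is the unique proportional fair point in $\mathcal{P}(g)$.
\end{corollary}

\begin{proof}
Let $\vec{y}\in\mathcal{P}(g)$ have positive components.
Theorem~\ref{theorem:main} with $k=1$ gives $x_{[1]}>0$. Put
$c_k=1/x_{[k]}$ for $k\leq K$ and $c_{K+1}=0$, so that $c_k\geq c_{k+1}$.
By the inequality $\log u\leq u-1$ and summation by parts,
\[
 \sum_{k=1}^K\log\frac{y_{[k]}}{x_{[k]}}
 \leq \sum_{k=1}^K c_k\big(y_{[k]}-x_{[k]}\big)
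 = \sum_{k=1}^K (c_k-c_{k+1})\big(L_k(\vec{y})-L_k(\vec{x})\big)
 \leq 0.
\]
So $\vec{x}$ maximizes $\sum_i\log r_i$. The maximizer is unique because
this function is strictly concave and $\mathcal{P}(g)$ is convex.
\end{proof}

\section{Conclusion}

When the max-min fair point of a nonnegative submodular function is capped
at any level, the users below the cap all lie in one bottleneck. A cap
above every rate shows that the point attains the sum capacity. A cap at
the $k$th smallest rate of a competing allocation gives the $k$th
majorization inequality. Submodularity enters only once, to show that the
union of two bottlenecks is a bottleneck.

\section{Appendix}

The construction below is the usual water-filling procedure~\cite{BG87}.
It plays no part in the proof of Theorem~\ref{theorem:main}, and is
included to make the paper self-contained.

\begin{proof}[Proof of Proposition~\ref{prop:existence}]
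Start from the zero vector, raise all rates at unit speed, and freeze each
user as soon as it belongs to a bottleneck. The vector stays in
$\mathcal{P}(g)$, and user $i$ is frozen by time $g(\{i\})$. Let $\vec{x}$
be the final vector, and let $B$ be a bottleneck containing $i$ at the
moment when $i$ is frozen. No rate in $B$ exceeds that of $i$ at this
moment, and none changes afterwards. If $\vec{y}\in\mathcal{P}(g)$ and
$y_i>x_i$, then $\vec{y}(B)\leq g(B)=\vec{x}(B)$ yields a user $j\in B$
with $y_j<x_j\leq x_i$. So $\vec{x}$ is max-min fair.

Suppose that $\vec{x}$ and $\vec{y}$ are distinct max-min fair points.
Among the users with $x_i\neq y_i$, choose one that minimizes
$\min(x_i,y_i)$. By symmetry we may assume $x_i<y_i$. Then some $j$ has
$y_j<x_j\leq x_i$, which contradicts the choice of $i$.
\end{proof}

\end{document}
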